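\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{Im}

\title{On the Convex Hull of Correlated Equilibria with\\ Cumulative Prospect Theoretic Preferences:\\ A Zero--One Law for Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
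Under expected utility theory the correlated equilibria of a finite game form a convex set. Under cumulative prospect theory (CPT) convexity is known to fail in examples. We determine how badly it fails in large random games. Consider $n$ players with $m$ strategies each, outcomes in the gains frame, a common probability weighting function $w$, and independent uniformly distributed payoff values. As the game grows, the fraction of the simplex occupied by the CPT correlated equilibria tends to zero. The fraction occupied by their convex hull tends to one, except when $w$ is linear, or $w$ is concave and $n=2$; in these cases it tends to zero. The possible limits of calibrated learning obey the same law. If $w$ is not concave, as with inverse-S weighting, all but a vanishing fraction of joint distributions are midpoints of two strict equilibria. No smoothness of $w$ is assumed. In the same frame, we show that the Nash equilibria lie on the boundary of the convex hull in every non-trivial game if and only if $w$ is linear.
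\end{abstract}

\section{Introduction}

A solution concept for non-cooperative games is informative to the extent that it excludes outcomes, and what it excludes depends on how the players rank lotteries. The classical model is expected utility theory (EUT). Cumulative prospect theory (CPT), due to \citet{tk}, describes observed choices better, in part because it lets probabilities enter through a nonlinear weighting function.

\citet{keskin} carried Nash equilibrium and the correlated equilibrium of \citet{aumann} over to CPT, and found a game whose set of correlated equilibria is not convex. \citet{pa-geometry} found one in which it is disconnected. Their main result is that the following property, proved under EUT by \citet{nau}, survives under CPT:
\begin{equation*}
\text{\parbox{.85\linewidth}{in a non-trivial game, no Nash equilibrium is an interior point of the set of correlated equilibria.}}\tag{P}
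\end{equation*}
They pointed to the relevance of (P) for learning, and asked what learning does under CPT.

Under EUT, calibrated learning leads to the set of correlated equilibria \citep{fv}. Under CPT, \citet{pa-learning} showed that it leads to a convex superset, the set of mediated CPT correlated equilibria, and gave an example in which the inclusion is strict. These examples leave open whether the loss of convexity is a small correction or changes the predictions of the theory in a typical game. They also leave open whether (P) says anything about the set that is learned.

We answer both questions for outcomes in the gains frame and a common weighting function $w$. In the spirit of \citet{selten}, we measure a prediction by the fraction of the simplex of joint distributions that it allows. For games with independent uniform payoff values, our main result is the zero--one law in table~\ref{tab:law}. The CPT correlated equilibria themselves always occupy a vanishing fraction. Yet with three or more players, every fixed nonlinear $w$, however close to the identity, makes their convex hull fill almost the whole simplex. For the inverse-S functions used in applications \citep{tk,prelec}, two players suffice, and almost any distribution is obtained by tossing one public fair coin between two strict equilibria. In these cases calibration and best reaction exclude almost nothing.

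\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$n=2$} & \multicolumn{1}{c}{$n=3$} & \multicolumn{1}{c}{$n\ge4$}\\
\cline{2-4}
$w$ linear (EUT) & $0$ & $0$ & $0$\\ \cline{2-4}
$w$ concave and nonlinear & $0$ & $1$ & $1^*$\\ \cline{2-4}
$w$ not concave & $1^*$ & $1^*$ & $1^*$\\ \cline{2-4}
\end{tabular}
\caption{Limiting relative volume of the convex hull of the CPT correlated equilibria, and of the set of mediated equilibria, in large uniform random games with $n$ players. A star means that we obtain the limit with midpoints of two equilibria.}\label{tab:law}
\end{table}

In such a game a typical distribution violates the equilibrium inequalities only slightly, even under EUT. The effect we find does not rely on this when $w$ is not concave. Take any game and add independent noise of a fixed small size. If a distribution has sufficiently diffuse conditionals, then with high probability one coin improves every one of its incentive constraints, on both sides of the coin, by an amount independent of the number of strategies. We also show that (P) holds for the convex hull, or for the mediated equilibria, only under EUT.

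It is known that information interacts poorly with non-expected utility \citep{wakker}, and that CPT satisfies the betweenness axiom only when it reduces to EUT \citep{pa-blackbox}. \citet{brandl} interprets convexity of an equilibrium set as a form of the sure-thing principle. Splitting a belief into posteriors is the basic step in persuasion \citep{kg}. Our task is to find one splitting that serves all players, recommendations and deviations at once. Under EUT, \citet{rsy} characterize the regular Nash equilibria that are extreme correlated equilibria; the others are still boundary points. A recent note \citep{anything} shows under EUT that almost every distribution is a strict correlated equilibrium of \emph{some} game. Here a single typical game supports almost every distribution.

Section~\ref{sec:main} states the results and constructs the coin. Concave weighting needs separate arguments for three players (section~\ref{sec:three}) and for two (section~\ref{sec:two}). Section~\ref{sec:nash} returns to property (P) and learning.

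\section{Preliminaries and main results}\label{sec:main}

There are $n\ge2$ players, each with strategy set $S_i=\{1,\dots,m\}$, $m\ge2$. Let $S=\prod_iS_i$, $S_{-i}=\prod_{j\ne i}S_j$ and $T=|S_{-i}|=m^{n-1}$. When a player $i$ is fixed, we write a joint strategy as $(a,t)$ with $a\in S_i$ and $t\in S_{-i}$. The simplex of distributions on $S$ is $\Delta(S)$. Its subsets are viewed inside its affine hull, $\vol$ is Lebesgue measure normalized by $\vol\Delta(S)=1$, and $\co$ denotes the convex hull. For functions, $\|\cdot\|$ is the supremum norm.

As in section~4 of \citet{pa-geometry}, reference points are zero and payoffs $h_i(s)$ are non-negative. Player $i$ has a continuous strictly increasing value function $v_i$ with $v_i(0)=0$. Only the \emph{payoff values} $X_i(s)=v_i(h_i(s))$ matter. After rescaling, we identify a game with an array of such values in $[0,1]$. The game is \emph{non-trivial} if $X_i(a,t)\neq X_i(d,t)$ for some $i,a,d,t$.

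The players share a continuous strictly increasing weighting function $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. A lottery over values in $[0,1]$ with tail function $G(z)=\Prob(X>z)$ has CPT value
\begin{equation}\label{eq:V}
V(G)=\int_0^1w(G(z))\,dz=\int_0^1Q_G(y)\,dw(y),\qquad Q_G(y)=\sup\{z\in\bbR:G(z)>y\}.
\end{equation}
Let $V_*$ be the value of the uniform lottery, whose tail is $1-z$. For a belief $p\in\Delta(S_{-i})$, let $V_i(p,d)$ be the value of the lottery that gives $X_i(d,t)$ with probability $p_t$. For $\mu\in\Delta(S)$ with marginal $\mu_i(a)>0$, let $\mu^a_{-i}$ be the conditional distribution on $S_{-i}$, and set
\[
R_i(\mu,a,d)=V_i(\mu^a_{-i},a)-V_i(\mu^a_{-i},d).
\]
Conditions involving $\mu^a_{-i}$ are always imposed only when $\mu_i(a)>0$.

\begin{definition}[\citealp{keskin}]
A distribution $\mu$ is a \emph{CPT correlated equilibrium} if $R_i(\mu,a,d)\ge0$ for all $i,a,d$. It is a \emph{CPT Nash equilibrium} if it is also a product distribution.
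\end{definition}

Let $C$ be the set of CPT correlated equilibria. Call $\mu\in C$ \emph{strict} if all the inequalities with $d\neq a$ are strict. Let $C^\circ$ be the set of strict equilibria with full support, and let
\[
M=\{(\mu+\mu')/2:\mu,\mu'\in C^\circ\}.
\]
The set $C^\circ$ is open, and hence so are $M$ and $\co C^\circ$. Let $C(i,a)$ be the set of beliefs $p$ at which $a$ maximizes $V_i(p,\cdot)$. By \citet[Lemma~3.4]{pa-learning}, the set of \emph{mediated CPT correlated equilibria} is
\[
D=\{\mu\in\Delta(S):\mu^a_{-i}\in\co C(i,a)\text{ for all }i,a\},
\]
which we take as its definition. This set is convex, so $M\subset\co C^\circ\subset\co C\subset D$. If $w$ is linear then $C=D$.

A \emph{uniform game} is one in which all the $X_i(s)$ are independent and uniform on $[0,1]$.

\begin{theorem}\label{thm:law}
Fix $w$. In a uniform game, $\E\vol(C)\le(m!)^{-n}$. Along any sequence of uniform games with $m^n\to\infty$, the following limits hold in probability.
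\begin{enumerate}
\item[(a)] If $w$ is not concave, or if $w$ is nonlinear and $n\ge4$, then $\vol(M)\to1$.
\item[(b)] If $w$ is concave and nonlinear and $n=3$, then $\vol(\co C^\circ)\to1$.
\item[(c)] If $w$ is linear, or if $w$ is concave and $n=2$, then $\vol(D)\to0$.
\end{enumerate}
\end{theorem}

The next result allows the game to have structure. Call a set $\cF$ of strictly positive probability densities on $[0,1]$ \emph{admissible} if it is convex and compact in $C^1[0,1]$. Let $b>0$ be the smallest value taken by its members. In an \emph{$\cF$-game} the $X_i(s)$ are independent, each with its own density $f_{i,s}\in\cF$. For example, take any game, add Gaussian noise of a fixed positive variance to each payoff value, and condition each result to lie in $[0,1]$. This is an $\cF$-game for an admissible $\cF$ that depends only on the variance.

\begin{definition}
A distribution $\mu$ \emph{splits with gain $\kappa$} if $\mu=(\mu^++\mu^-)/2$, where $\mu^\pm\in\Delta(S)$ have the same support as $\mu$ and
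$R_i(\mu^\pm,a,d)\ge R_i(\mu,a,d)+\kappa$ for all $i,a$ and $d\ne a$.
\end{definition}

\begin{theorem}\label{thm:noise}
Let $w$ be non-concave and $\cF$ admissible. There is $c=c(w,\cF)>0$ such that the following hold in every $\cF$-game.
\begin{enumerate}
\item[(a)] A fixed $\mu$ with $\|\mu^a_{-i}\|_2^2\le\alpha$ for all $i,a$ splits with gain $c/n^2$, with probability at least $1-c^{-1}nm^2\exp(-c/(n^4\alpha))$.
\item[(b)] With probability at least $1-e^{-nm}$, all product distributions $\mu$ with $\max_{i,t}\mu_{-i}(t)\le c/(n^6m)$ split with gain $c/n^2$. On this event, every CPT Nash equilibrium satisfying this bound is the midpoint of two strict CPT correlated equilibria. If it is completely mixed, it is an interior point of $\co C$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:P}
The following are equivalent:
\begin{enumerate}
\item[(i)] $w$ is linear;
\item[(ii)] in every non-trivial game, all CPT Nash equilibria are on the boundary of $\co C$;
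\item[(iii)] in every non-trivial game, all CPT Nash equilibria are on the boundary of $D$.
\end{enumerate}
For nonlinear $w$, (ii) and (iii) fail for every $n\ge3$. For non-concave $w$ they also fail for $n=2$.
\end{theorem}

We begin with three lemmas. The second is the property of CPT behind the positive results. We use the inequalities of Hoeffding, Bernstein, Chernoff and McDiarmid, and the usual volume bound for nets, in their standard forms \citep[see][]{vershynin}.

\begin{lemma}\label{lem:lip}
Let $G$ and $G_0$ be tail functions of lotteries on $[0,1]$, and let $G_0$ have a density bounded below by $b'>0$. Then $|V(G)-V(G_0)|\le\|G-G_0\|/b'$.
\end{lemma}

\begin{proof}
Let $\delta=\|G-G_0\|$, $y\in(0,1)$ and $z_0=Q_{G_0}(y)$. Then $G(z)>y$ for $z<z_0-\delta/b'$, and $G(z)<y$ for $z>z_0+\delta/b'$. Thus $|Q_G(y)-z_0|\le\delta/b'$. Now use \eqref{eq:V}.
\end{proof}

Write $G_f$ for the tail function of a density $f$, and put $L_f(H)=\int_0^1(H/f)(Q_{G_f}(y))\,dw(y)$.

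\begin{lemma}\label{lem:bend}
Let $w$ be nonlinear and $\cF$ admissible. Put $\sigma=1$ if $w$ is not concave and $\sigma=-1$ otherwise. There is $c_0>0$ such that for each $f\in\cF$ there is $H\in C_c^\infty(0,1)$ with $\|H'\|\le b/2$, $L_f(H)=0$ and
\begin{equation}\label{eq:bend}
\sigma\,[V(G_f+\theta H)-V(G_f)]\ge c_0\theta^2\qquad\text{for all }|\theta|\le1.
\end{equation}
\end{lemma}

\begin{proof}
Fix $f$. For $H\in C_c^\infty(0,1)$ and small $\theta$, the function $G_f+\theta H$ is the tail of the positive density $f_\theta=f-\theta H'$. Let $Q_\theta$ be its inverse. Implicit differentiation gives
\[
\partial_\theta Q_\theta=(H/f_\theta)\circ Q_\theta,\qquad
\partial_\theta^2Q_\theta=\bigl((H^2/f_\theta)'/f_\theta\bigr)\circ Q_\theta .
\]
By the second formula in \eqref{eq:V}, the map $\theta\mapsto V(G_f+\theta H)$ is therefore twice differentiable, whatever the regularity of $w$. Its second derivative is jointly continuous in $(f,H,\theta)\in C^1\times C^2\times\bbR$. The first two derivatives at zero are
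\[
L_f(H)=\int H\,d\nu,\qquad \cB(H)=\int(H^2/f)'\,d\nu,
\]
where $\nu$ is the finite positive measure that represents $L_f$. It has no atoms and charges every interval, because $w$ is continuous and strictly increasing.

We claim that some $H$ has $L_f(H)=0$ and $\sigma\cB(H)>0$. Suppose not. Choose $H_1,H_2\in C_c^\infty(0,1)$ with disjoint supports and $L_f(H_1)=L_f(H_2)=1$. Let $A=\max_k|\cB(H_k)|$. If $H$ is supported in a sufficiently short interval $I$, its support misses that of some $H_k$. Applying our supposition to $H-L_f(H)H_k$ gives
\[
\sigma\cB(H)\le A\,L_f(H)^2\le A\,\nu(I)\int H^2d\nu .
\]
For general $H$, take finitely many smooth functions $\chi_j$, supported in short intervals $I_j$, with $\sum_j\chi_j^2=1$ on $[0,1]$. Since $\cB$ is linear in $H^2$,
\[
\sigma\cB(H)=\sum_j\sigma\cB(\chi_jH)\le A\max_j\nu(I_j)\int H^2d\nu .
\]
Shrinking the intervals shows that $\sigma\cB\le0$ on $C_c^\infty(0,1)$, and by approximation on $C^1_c(0,1)$. For $\chi\in C_c^\infty(0,1)$, take $H=\sqrt f\,(\chi\circ G_f)$. Then
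\[
0\ge\sigma\cB(H)=-\sigma\int(\chi^2)'\,dw=\sigma\int(\chi^2)''(y)\,w(y)\,dy .
\]
Letting $\chi^2$ run over translates of mollifiers shows that $\sigma w$ is concave. This contradicts the choice of $\sigma$ and the nonlinearity of $w$, and proves the claim.

Take $H$ as in the claim. For $\tilde f$ near $f$ in $C^1$, the function $\tilde H=H-(L_{\tilde f}(H)/L_{\tilde f}(H_1))H_1$ is near $H$ and has $L_{\tilde f}(\tilde H)=0$. By continuity, $\sigma\partial_\theta^2V(G_{\tilde f}+\theta\tilde H)$ is bounded below by a positive constant for $(\tilde f,\theta)$ near $(f,0)$. Cover $\cF$ by finitely many such neighborhoods, and multiply all the functions $\tilde H$ by one sufficiently small constant. Taylor's formula gives \eqref{eq:bend}.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $(X_t,Y_t)$ be finitely many independent pairs of real random variables with $|Y_t|\le|u_t|$, where $u$ is a fixed vector. Let
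$W=\sup_z|\sum_t(Y_t\one\{X_t>z\}-\E[Y_t\one\{X_t>z\}])|$.
Then $\E W\le4\|u\|_2$, and $\Prob(W>\delta)\le\exp(-\delta^2/(8\|u\|_2^2))$ for $\delta\ge8\|u\|_2$.
\end{lemma}

\begin{proof}
By symmetrization, $\E W\le2\E\sup_z|\sum_t\epsilon_tY_t\one\{X_t>z\}|$ for independent random signs $\epsilon_t$. Condition on the pairs and order them by decreasing $X_t$. The supremum is at most the largest absolute partial sum of a martingale, whose expectation is at most $2\|u\|_2$ by Doob's $L^2$ inequality. Changing the $t$-th pair changes $W$ by at most $2|u_t|$, so McDiarmid's inequality gives the tail bound.
\end{proof}

We now construct the coin. If $w$ is not concave, it bends the lottery of the recommended strategy, whose value rises on both sides of the coin. If $w$ is concave, it bends the lotteries of all the deviations, whose values fall. To bend many lotteries with one bounded function we borrow the complex Riesz product from the theory of lacunary series \citep{zygmund}.

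\begin{proposition}\label{prop:coin}
Suppose that either
\begin{enumerate}
\item[(i)] $w$ is not concave, the game is an $\cF$-game with $\cF$ admissible, and $\eta=1$; or
\item[(ii)] $w$ is concave and nonlinear, the game is uniform (so $\cF=\{1\}$), and $\eta=m^{-1/2}$.
\end{enumerate}
Put $\kappa=c_0\eta^2/(288n^2)$ and $\delta=b\kappa/62$. Fix $\mu$ with $\|\mu^a_{-i}\|_2^2\le\alpha\le\delta^2/64$ for all $i,a$. Then, with probability at least $1-2nm^2e^{-\delta^2/(8\alpha)}$, the distribution $\mu$ splits with gain $\kappa$. If the game is uniform, then on the same event all $|R_i(\mu,a,d)|<\kappa$.
\end{proposition}

\begin{proof}
For each triple $(i,a,d)$, let $p=\mu^a_{-i}$. Let $G$ be the tail of the density $\sum_tp_tf_{i,(d,t)}\in\cF$, and let $H$ be the function that lemma~\ref{lem:bend} assigns to this density. Define
\[
\xi_{iad}(t)=-(H'/f_{i,(d,t)})(X_i(d,t)).
\]
Then $|\xi_{iad}(t)|\le1/2$, $\E\xi_{iad}(t)=0$ and $\E[\xi_{iad}(t)\one\{X_i(d,t)>z\}]=H(z)$. Let $E_a=\{a\}$ in case (i) and $E_a=S_i\setminus\{a\}$ in case (ii). Set
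\[
\psi_i(a,t)=\frac12\im\prod_{d\in E_a}\bigl(1+\sqrt{-1}\,\eta\,\xi_{iad}(t)\bigr),\qquad
\Psi=\frac1{4n}\sum_{i}\psi_i ,
\]
with $\psi_i(a,\cdot)=0$ if $\mu_i(a)=0$. Since $\eta^2|E_a|\le1$, we have $|\psi_i|\le1$ and $|\Psi|\le1/4$. By independence, the conditional mean of $\psi_i(a,t)$ given $X_i(d,t)$ is $\eta\xi_{iad}(t)/2$ if $d\in E_a$, and zero otherwise. With $\bar\Psi=\sum_s\mu(s)\Psi(s)$, let
\[
\mu^\pm(s)=\mu(s)\,[1\pm(\Psi(s)-\bar\Psi)].
\]
These distributions have midpoint $\mu$ and the same support as $\mu$.

Fix $(i,a,d)$. For a function $Y$ on $S$, define
\begin{equation}\label{eq:e}
e[Y](z)=\sum_tp_t\,Y(a,t)\bigl(\one\{X_i(d,t)>z\}-G(z)\bigr),\qquad Z[Y]=\sum_tp_tY(a,t).
\end{equation}
Suppose $Y>0$ and recommendations are drawn with probabilities proportional to $\mu Y$. If player $i$ is told $a$ and plays $d$, her lottery has tail $G+e[Y]/Z[Y]$.

\smallskip\noindent\emph{Step 1 (concentration).}
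Let $\theta=\eta/(8n)$ if $d\in E_a$ and $\theta=0$ otherwise. Put $\Phi(z)=\sum_tp_t\Psi(a,t)\one\{X_i(d,t)>z\}$, so that $e[\Psi]=\Phi-\Phi(0)G$ almost surely.

In case (i), $\Psi(a,t)$ depends only on the payoffs at $(a,t)$. The pairs $(X_i(d,t),\Psi(a,t))$ are thus independent over $t$, and $\Phi$ has mean $\theta H$. In case (ii), condition on the payoffs of the other players. The pairs are again independent. Since every $X_i(d,t)$ has tail $G$, the conditional mean of $\Phi$ is $\theta H+\lambda G$ for some number $\lambda$. The term $\lambda G$ cancels in $\Phi-\Phi(0)G$.

Apply lemma~\ref{lem:conc} to $e[1]$ and to $\Phi$. With the stated probability, all triples satisfy
\begin{equation}\label{eq:good}
\|e[1]\|\le\delta,\qquad\|e[\Psi]-\theta H\|\le2\delta .
\end{equation}

\smallskip\noindent\emph{Step 2 (the gain).}
We use only that both norms in \eqref{eq:good} are at most $3\delta$. For $Y=1\pm(\Psi-\bar\Psi)$ we have $Z=Z[Y]\in[1/2,3/2]$ and $\|e[Y]\mp\theta H\|\le7\delta$. Under $\mu^\pm$, the tail for strategy $d$ is therefore within $14\delta$ of $G\pm(\theta/Z)H$, whose density is at least $b/2$. Under $\mu$ it is within $3\delta$ of $G$. By lemma~\ref{lem:lip}, passing from $\mu$ to $\mu^\pm$ changes the value of $d$ by
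\[
V(G\pm(\theta/Z)H)-V(G),
\]
up to an error of $31\delta/b$. If $d\notin E_a$ this expression is zero. If $d\in E_a$ it has sign $\sigma$ and magnitude at least $c_0(\eta/(12n))^2=2\kappa$. In both cases (i) and (ii), each $R_i(\cdot,a,d)$ with $d\neq a$ thus rises by at least $2\kappa-62\delta/b=\kappa$.

In a uniform game $G(z)=1-z$ for every $d$. Then \eqref{eq:good} and lemma~\ref{lem:lip} give $|R_i(\mu,a,d)|\le2\delta<\kappa$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:noise}]
Here $\delta=c_1/n^2$ with $c_1=c_1(w,\cF)$. Part (a) is case (i) of proposition~\ref{prop:coin}. When $\alpha>\delta^2/64$, the asserted bound is trivial for small $c$.

For (b), let $\alpha=c/(n^6m)$ and let $\mathcal P$ be the set of product distributions in the statement, with the metric $\sum_j\|\mu_j-\mu_j'\|_1$. Its members satisfy $\|\mu_{-i}\|_2^2\le\alpha$. Those with full support are dense, since mixing a marginal with the uniform distribution does not increase its largest entry. Hence $\mathcal P$ has a $\delta$-net of at most $(3n/\delta)^{nm}$ members with full support. The probability that \eqref{eq:good} fails at some point of the net is at most
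\[
2nm^2\,(3n^3/c_1)^{nm}\exp\bigl(-c_1^2n^2m/(8c)\bigr)\le e^{-nm},
\]
if $c$ is small enough. Given $\mu\in\mathcal P$, use the functions $\Psi,G,H$ built for a nearest net point $\mu'$, and compute $\bar\Psi$ under $\mu$. Since $\|\mu_{-i}-\mu'_{-i}\|_1\le\delta$, replacing $\mu'_{-i}$ by $\mu_{-i}$ in \eqref{eq:e} increases each norm in \eqref{eq:good} by at most $\delta$. Step 2 now applies to $\mu$.
\end{proof}

For theorem~\ref{thm:law} we need to describe a typical point of $\Delta(S)$. Call $\mu$ \emph{flat} if it has full support and every $p=\mu^a_{-i}$ satisfies
\[
\|p\|_2^2\le3/T,\qquad\max_tp_t\le(\log T)^2/T.
\]
When $n=3$ we add one requirement. Color each strategy by its residue modulo $3$. Let $S'$ be the set of joint strategies with three equal colors, and $S''$ the set with three distinct colors. We require
\[
p':=p\{t:(a,t)\in S'\}\ge1/10,\qquad p'':=p\{t:(a,t)\in S''\}\ge1/10 .
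\]

The uniform distribution is flat in large games, and \emph{the volume of the flat distributions tends to one}. To see the latter, write a uniformly random $\mu$ as a normalized family of independent standard exponential variables. For each $(i,a)$, consider the average of the $T$ variables with $s_i=a$, the average of their squares, and, if $n=3$, the averages of those lying in $S'$ and in $S''$. By a fourth moment bound, each deviates from its mean by any fixed amount with probability $O(T^{-2})$. Also, the largest variable exceeds $(\log T)^2/2$ with probability at most $T^2e^{-(\log T)^2/2}$. A union bound finishes the argument, since $m\le T$ and $n\le1+\log_2T$.

By Fubini's theorem, it now suffices to prove each limit in theorem~\ref{thm:law} for the probability that a given flat $\mu$ belongs to the set in question, uniformly in $\mu$.

\begin{proof}[Proof of the bound on $\E\vol(C)$ and of theorem~\ref{thm:law}(a)]
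Fix $\mu$ with full support. For a fixed belief $p$, the values $V_i(p,d)$, $d\in S_i$, are independent. They have no atoms, because adding a constant to the row $X_i(d,\cdot)$ adds that constant to its value. So ties have probability zero. For a permutation $\pi$ of $S_i$, consider the event that $\pi(a)$ is the unique best response to $\mu^a_{-i}$ for every $a$. These $m!$ events are disjoint and equally likely. Player $i$'s inequalities therefore hold with probability at most $1/m!$, independently over players. This gives $\E\vol(C)\le(m!)^{-n}$.

For (a), apply proposition~\ref{prop:coin} to a flat $\mu$ with $\alpha=3/T$. Then $\delta^2/\alpha$ is a constant multiple of $\eta^4T/n^4$. We have $\eta^4T\ge T^{1/3}$ in case (i), and also in case (ii) when $n\ge4$. The failure probability thus tends to zero. Outside the failure event, $\mu^\pm\in C^\circ$.
\end{proof}

\section{Three player games}\label{sec:three}

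For concave $w$ and $n=3$, the coin gains an amount of order $1/m$, while the largest violations are of order $\sqrt{\log m}/m$. Using $K$ coins multiplies the gain by $K$, but it also magnifies the sampling errors. We cancel the leading part of these errors on a reserved set of joint strategies. The next proposition proves theorem~\ref{thm:law}(b).

\begin{proposition}\label{prop:three}
Let $w$ be concave and nonlinear, let the game be uniform with $n=3$, and let $K=\lceil(\log m)^{2/3}\rceil$. There is $c>0$ such that, with probability tending to one uniformly over flat $\mu$, the distribution $\mu$ is a convex combination of full support distributions $\mu^\epsilon$, $\epsilon\in\{\pm1\}^K$, and
\[
R_i(\mu^\epsilon,a,d)\ge cK/m,\qquad R_i(\mu,a,d)=O(\sqrt{\log m}/m)\qquad\text{for all }\epsilon,i,a\text{ and }d\ne a.
\]
\end{proposition}

\begin{proof}
Write $U\prec r$, or $U=O_\prec(r)$, if for every $\rho>0$ the probability that $|U|>m^\rho r$ decays faster than every power of $m$, uniformly in all indices. Such bounds survive unions over polynomially many indices, and $2^K\prec1$.

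Take $H$ from lemma~\ref{lem:bend} for the uniform density. For bounded measurable $\phi$, let $L(\phi)=\int_0^1\phi(1-y)\,dw(y)$. Then $L(H)=0$ and $|L(\phi)|\le\|\phi\|$. With $X$ uniform on $[0,1]$, put
\[
g(x)=1-w(1-x)-\int_0^1y\,dw(y),\qquad\gamma=\E g(X)^2>0,\qquad J(z)=\E[g(X)\one\{X>z\}].
\]
The number $g(x)$ is the result of applying $L$ to $z\mapsto\one\{x>z\}-(1-z)$. Hence $\E g(X)=0$, $|g|\le1$, $J$ is $1$-Lipschitz, and $L(J)=\gamma$.

We use the notation \eqref{eq:e}, with $G(z)=1-z$ and the triple $(i,a,d)$ suppressed. Lemma~\ref{lem:conc} gives $\|e[1]\|\prec1/m$. It also shows that, with probability tending to one, all triples satisfy
\begin{equation}\label{eq:prior}
\|e[1]\|=O(\sqrt{\log m}/m).
\end{equation}
By lemma~\ref{lem:lip}, this proves the assertion about $R_i(\mu,a,d)$.

\smallskip\noindent\emph{Step 1 (the coins).}
Partition $\{1,\dots,m\}$ into blocks $I_1,\dots,I_K$ of size at most $2m/K$, and let $\eta=\sqrt{K/m}$. Define
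\begin{align*}
\psi_{jk}(s)&=\frac12\im\prod_{d\in I_k\setminus\{s_j\}}\bigl(1-\sqrt{-1}\,\eta\,H'(X_j(d,s_{-j}))\bigr),\\
A^\epsilon(s)&=\frac16\,\one\{s\in S'\}\sum_{j=1}^3\Bigl[\prod_{k=1}^K\bigl(1+\epsilon_k\psi_{jk}(s)\bigr)-1\Bigr].
\end{align*}
As before $|\psi_{jk}|\le1$, so $-1/2\le A^\epsilon\le2^K$. The average of $A^\epsilon$ over $\epsilon$ is zero. We now fix $\epsilon$ and omit it.

First, $Z[A]\prec m^{-1/2}$. Indeed, each square bracket has mean zero. For $j=i$, the brackets at $(a,t)$ are independent over $t$. For $j\ne i$, group the terms by the strategy of the third player. This gives $m$ independent sums, each bounded by $2^K(\log T)^2/m$. Hoeffding's inequality applies in both cases.

Next, condition on the payoffs of the players other than $i$. Then $e[1+A](z)$ is a sum of independent terms indexed by $t$, with mean $\theta H(z)$, where
\begin{equation}\label{eq:theta}
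\theta=0\ \text{ if }d=a,\qquad\theta=\epsilon_k\eta p'/12\ \text{ if }d\in I_k\setminus\{a\}.
\end{equation}
Let $e_1=e[1+A]-\theta H$. In the increment $e_1(z)-e_1(z')$, the terms are bounded by $m^{-2+o(1)}$, and the total variance is at most $(1+2^K)^2\|p\|_2^2|z-z'|$. Bernstein's inequality gives
\begin{equation}\label{eq:e1}
e_1(z)-e_1(z')\prec|z-z'|^{1/2}m^{-1}+m^{-2}.
\end{equation}
This holds simultaneously on a grid of mesh $m^{-2}$. It extends to all $z,z'$, because $e_1$ is the sum of a non-increasing function and a function with Lipschitz constant at most $2+2^K$. Since $e_1(0)=0$, we have $\|e_1\|\prec1/m$.

\smallskip\noindent\emph{Step 2 (the correction).}
For each triple, define
\[
\beta_{iad}=\frac{L(e[A])}{\gamma p''}=\frac{L(e_1)-L(e[1])}{\gamma p''}\prec\frac1m,
\]
and set
\[
B(s)=\one\{s\in S''\}\sum_{j=1}^3B_j(s),\qquad B_j(s)=\sum_{d\in S_j}\beta_{j,s_j,d}\,g(X_j(d,s_{-j})).
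\]
Since $B$ is linear in $A$, its average over $\epsilon$ is zero.

Call a payoff $X_j(d,t)$ \emph{primary} if the two entries of $t$ have the same color. The function $A$ is supported on $S'$, so $A$ and all the coefficients $\beta$ depend only on primary payoffs. For $s\in S''$, none of the arguments of $g$ in $B_j(s)$ is primary. Given the primary payoffs, $B_j(s)$ is therefore a centered sub-Gaussian variable, with sub-Gaussian norm $O((\sum_d\beta_{j,s_j,d}^2)^{1/2})\prec m^{-1/2}$. In particular $\|B\|\prec m^{-1/2}$.

Now condition on the primary payoffs and on all payoffs of the players other than $i$. This fixes the coefficients $\beta$ and the functions $B_j$, $j\neq i$. The terms of $e[B](z)$ are independent over $t$. The $t$-th term has conditional sub-Gaussian norm $O_\prec(p_tm^{-1/2})$, and their sum has conditional mean $\beta_{iad}p''J(z)$. Hoeffding's inequality for sub-Gaussian sums gives
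\begin{equation}\label{eq:eB}
\|e[B]-\beta_{iad}\,p''J\|\prec m^{-3/2}.
\end{equation}
To pass from the grid to all $z$ here, note that $e[B]$ varies by at most $\|B\|(2\|e[1]\|+2m^{-2})\prec m^{-3/2}$ within a cell.

Let $Y=1+A-B$. With probability tending to one, $Y>0$ and $Z=Z[Y]\in[1/2,2]$ for all $\epsilon,i,a$. Let $\mu^\epsilon$ be proportional to $\mu Y$. The average of $Y$ over $\epsilon$ is one, so $\mu$ is a convex combination of the $\mu^\epsilon$.

Write $e[Y]=\theta H+r$, where $r=e_1-e[B]$. From \eqref{eq:e1}, \eqref{eq:eB} and the definition of $\beta_{iad}$, we obtain, simultaneously for all $z,z'$,
\begin{equation}\label{eq:r}
\|r\|\prec m^{-1},\qquad r(z)-r(z')\prec|z-z'|^{1/2}m^{-1}+m^{-3/2},\qquad L(r)=L(e[1])+O_\prec(m^{-3/2}).
\end{equation}

\smallskip\noindent\emph{Step 3 (the values).}
Under $\mu^\epsilon$, the tail for strategy $d$ is $\hat G=G_1+r/Z$, where $G_1(z)=1-z+(\theta/Z)H(z)$. We expand its quantiles in the manner of \citet{bahadur}. Extend $H$ and $r$ by zero outside $[0,1]$. Since $r(0)=r(1)=0$, this preserves \eqref{eq:r}, the monotonicity of $\hat G$, and its quantiles.

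For $y\in(0,1)$, let $z_0=Q_{G_1}(y)$ and
\[
z_\pm=z_0+r(1-y)/Z\pm m^{-6/5}.
\]
Uniformly in $y$, we have $z_\pm-z_0\prec m^{-1}$ and $z_\pm-(1-y)\prec m^{-1/2}$. Since $\theta\prec m^{-1/2}$, it follows that
\[
G_1(z_\pm)=y-(z_\pm-z_0)+O_\prec(m^{-3/2}),\qquad r(z_\pm)=r(1-y)+O_\prec(m^{-5/4}).
\]
Thus $\hat G(z_\pm)=y\mp m^{-6/5}+O_\prec(m^{-5/4})$. With probability tending to one, $z_-\le Q_{\hat G}(y)\le z_+$ for all $y$ and all indices. Integrating against $dw$, and using \eqref{eq:r} and \eqref{eq:prior}, we get
\[
V(\hat G)=V(G_1)+L(r)/Z+O(m^{-6/5})=V(G_1)+O(\sqrt{\log m}/m).
\]
For $d=a$ we have $V(G_1)=V_*$. For $d\ne a$, \eqref{eq:bend} and \eqref{eq:theta} give $V(G_1)\le V_*-c_0K/(240^2m)$. The proposition follows because $K/\sqrt{\log m}\to\infty$.
\end{proof}

\section{Two player games}\label{sec:two}

For linear $w$, theorem~\ref{thm:law}(c) follows from $D=C$ and the bound on $\E\vol(C)$. Now let $w$ be concave and $n=2$. Concavity prevents a signal from raising the average value of the recommended strategy. We show that, with only $m$ opposing strategies, no belief can appreciably lower the values of all $m$ strategies at once.

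For a row $X_1,\dots,X_m$ of independent uniform variables and $u\in\bbR^m$, let
\[
F_u(z)=\sum_tu_t\bigl(\one\{X_t>z\}-(1-z)\bigr).
\]
Under a belief $q$, this row has tail $1-z+F_q(z)$. Put
\[
\omega=\min_{0\le y\le2/3}[w(y+1/3)-w(y)]>0,\qquad\tau=\omega/24.
\]

\begin{lemma}\label{lem:shift}
Let $G(z)=1-z+F(z)$ be the tail of a lottery on $[0,1]$, and let $h>0$. If $F\ge-3\tau h$ on $[0,1]$ and $F\ge h/4$ on $[1/3,2/3]$, then $V(G)\ge V_*+\omega h/8$. If $-F$ satisfies these bounds, then $V(G)\le V_*-\omega h/8$.
\end{lemma}

\begin{proof}
Since $G$ takes values in $[0,1]$, we have $h/4\le1/3$. Extend $w$ by constants outside $[0,1]$. In the first case, the middle third contributes to $V(G)-V_*$ at least
\[
\int_{1/3}^{2/3}[w(y+h/4)-w(y)]\,dy=\int_0^{h/4}[w(2/3+x)-w(1/3+x)]\,dx\ge\omega h/4.
\]
The loss elsewhere is at most $\int_0^1[w(y)-w(y-3\tau h)]\,dy\le3\tau h=\omega h/8$. The second case is the same with the shifts reversed.
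\end{proof}

\begin{lemma}\label{lem:anti}
Let $\Lambda\ge64/\tau^2$ and let $u\geq0$ have $\|u\|_2=1$. Put $\ell=\sum_tu_t\min(1,\Lambda u_t)$, so that $\ell\ge1$. With probability at least $\pi(\Lambda)=\frac14e^{-\Lambda^2/\tau}$,
\begin{equation}\label{eq:anti}
F_u\ge-2\tau\ell\ \text{ on }[0,1],\qquad F_u\ge(1/3-\tau)\ell\ \text{ on }[1/3,2/3].
\end{equation}
The same probability bound holds with $-F_u$ in place of $F_u$.
\end{lemma}

\begin{proof}
Let $\lambda_t=\min(1,\Lambda u_t)$. Under a new product law $\Prob'$, draw $X_t$ uniformly from $[1-\tau,1]$ with probability $\lambda_t$, and uniformly from $[0,1]$ otherwise. The likelihood ratio has second moment $\prod_t(1+\lambda_t^2(1/\tau-1))\le e^{\Lambda^2/\tau}$. By the Cauchy--Schwarz inequality, it is enough to show that \eqref{eq:anti} has $\Prob'$-probability at least $1/2$.

A term of $F_u$ with $\lambda_t=1$ is everywhere at least $-\tau u_t$, and equals $u_tz$ on the middle third. A term with $\lambda_t<1$ has non-negative mean, equal to $u_t\lambda_tz$ on the middle third. Let $r^2=\sum_{\lambda_t<1}u_t^2$. By lemma~\ref{lem:conc} and Markov's inequality, with $\Prob'$-probability at least $1/2$ the sum of the latter terms is uniformly within $8r$ of its mean. Finally, $\ell\ge\max(1,\Lambda r^2)\ge\sqrt\Lambda\,r$, so $8r\le\tau\ell$. This gives \eqref{eq:anti}. For $-F_u$, use $[0,\tau]$ in place of $[1-\tau,1]$.
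\end{proof}

The next proof is a net and counting argument of the kind used in the small-ball method \citep{mendelson}.

\begin{proposition}\label{prop:floor}
There is $A=A(w)$ such that in a uniform two player game, with probability tending to one,
\[
\max_dV_1(q,d)\ge V_*-A/\sqrt m\qquad\text{for all }q\in\Delta(S_2).
\]
\end{proposition}

\begin{proof}
Let $F^d_u$ be the function $F_u$ for the row $X_1(d,\cdot)$. Consider the random seminorm $\|u\|_*=m^{-1}\sum_d\|F^d_u\|$. For a unit vector $u$, its mean is at most $4$ by lemma~\ref{lem:conc}. Changing $X_1(d,t)$ changes it by at most $|u_t|/m$, so $\Prob(\|u\|_*>5)\le e^{-2m}$ by McDiarmid's inequality. The unit sphere has a $\frac12$-net of size at most $5^m$, and $5<e^2$. With probability tending to one, therefore,
\begin{equation}\label{eq:semi}
\|u\|_*\le10\|u\|_2\qquad\text{for all }u\in\bbR^m.
\end{equation}

Take $\Lambda=64/\tau^2$, $\pi=\pi(\Lambda)$ and $\zeta=\pi\tau/100$. For $\beta>0$, let $k=\lceil\beta m\rceil$. The non-negative unit vectors with at most $k$ nonzero entries contain a $\zeta$-net $\mathcal N$ of size at most $\binom mk(3/\zeta)^k$. Fix $\beta$ so small that this is at most $e^{\pi m/16}$ for large $m$. For each $u\in\mathcal N$, Chernoff's bound shows that at least $\pi m/2$ rows satisfy \eqref{eq:anti}, except with probability $e^{-\pi m/8}$. We may assume that this holds for all $u\in\mathcal N$. Let $A_1=1/(\zeta\sqrt\beta)$.

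\smallskip\noindent\emph{Case 1} ($\|q\|_2\le A_1/\sqrt m$).
By \eqref{eq:semi}, some row has $\|F^d_q\|\le10A_1/\sqrt m$. Lemma~\ref{lem:lip} gives the assertion with $A=10A_1$.

\smallskip\noindent\emph{Case 2} ($\|q\|_2>A_1/\sqrt m$).
Apart from the $k$ largest, the entries of $q$ are at most $1/k$. They form a vector of Euclidean norm at most $k^{-1/2}\le\zeta\|q\|_2$. Hence $u'=q/\|q\|_2$ is within $3\zeta$ of some $u\in\mathcal N$. By \eqref{eq:semi}, at most $30\zeta m/\tau<\pi m/2$ rows have $\|F^d_{u'-u}\|>\tau$. So some row $d$ satisfies both \eqref{eq:anti} for $u$ and $\|F^d_{u'-u}\|\le\tau$. Since $\ell\ge1$ and $1/3-2\tau\ge1/4$, lemma~\ref{lem:shift} applies to $F^d_q$ with $h=\ell\|q\|_2$. It gives $V_1(q,d)\ge V_*$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:law}(c) for concave $w$]
On the event in proposition~\ref{prop:floor}, $V_1(\cdot,a)\ge V_*-A/\sqrt m$ on $C(1,a)$. By \eqref{eq:V}, the function $V_1(\cdot,a)$ is concave, so this bound holds on $\co C(1,a)$ as well.

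Fix a flat $\mu$, and take $\Lambda=\max(64/\tau^2,16A/\omega)$. For $p=\mu^a_{-1}$, the entries of $u=p/\|p\|_2$ are at most $(\log m)^2/\sqrt m$. For large $m$, the number $\ell$ in lemma~\ref{lem:anti} therefore equals $\Lambda$. By that lemma and lemma~\ref{lem:shift}, with probability at least $\pi(\Lambda)$,
\[
V_1(p,a)\le V_*-\omega\Lambda\|p\|_2/8\le V_*-2A/\sqrt m .
\]
These events involve different rows for different $a$, so they are independent. With probability tending to one, at least one of them occurs together with the event in proposition~\ref{prop:floor}. Then $\mu\notin D$.
\end{proof}

\section{Nash equilibria and learning}\label{sec:nash}

\begin{proof}[Proof of theorem~\ref{thm:P}]
If $w$ is linear then $C=\co C=D$, and both (ii) and (iii) are property (P) of \citet{nau}.

Suppose that $w$ is nonlinear. Fix $n\ge3$, or $n\ge2$ if $w$ is not concave, and let $\mu$ be the uniform distribution on $S$. For large $m$, proposition~\ref{prop:coin} or~\ref{prop:three} provides a game $X$ in which $\mu$ is a convex combination of full support distributions $\mu^k$ satisfying
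\[
R_i(\mu^k,a,d)>R_i(\mu,a,d)\qquad\text{for all }k,i,a\text{ and }d\ne a.
\]
Define a new game by $\tilde X_i(d,t)=\frac12(1+X_i(d,t)-V_i(\mu_{-i},d))\in[0,1]$. By \eqref{eq:V}, for every $\nu\in\Delta(S)$,
\[
\tilde R_i(\nu,a,d)=\tfrac12\,[R_i(\nu,a,d)-R_i(\mu,a,d)].
\]
In the new game $\mu$ is a CPT Nash equilibrium and each $\mu^k$ belongs to $C^\circ$. In particular the game is non-trivial. The equilibrium $\mu$ lies in the open set $\co C^\circ$, so (ii) and (iii) both fail.
\end{proof}

The games in this proof were adjusted to make $\mu$ an equilibrium. Theorem~\ref{thm:noise} shows that interior Nash equilibria also occur without adjustment.

\begin{example}
Let $w$ be non-concave, $m=2$ and $n$ even. Pair the players, let each pair play matching pennies, and add conditioned Gaussian noise of fixed variance as in section~\ref{sec:main}. Consider the box $[1/4,3/4]^n$ of mixed strategies. On it $\mu_{-i}(t)\le(3/4)^{n-1}$, so theorem~\ref{thm:noise}(b) covers the whole box for large $n$.

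On the event used in its proof, each $V_i(\mu_{-i},d)$ is uniformly within $O(n^{-2})$ of the value of the corresponding mixture of the winning and losing densities. The winning density strictly stochastically dominates the losing one. For large $n$, the difference $V_i(\mu_{-i},1)-V_i(\mu_{-i},2)$ thus has opposite signs on the two faces of the box determined by the partner of $i$. The Poincar\'e--Miranda theorem gives a point of the box at which all players are indifferent. So, with probability at least $1-e^{-2n}$, the game has a completely mixed CPT Nash equilibrium in the interior of $\co C$.
\end{example}

In calibrated learning, each player announces in every round an assessment of the others' joint strategy and plays a best reaction to it. Calibration requires that, on the rounds in which an assessment is used, the others' empirical play agrees with it in the limit, with errors weighted by frequency of use. Let $\mathcal L$ be the set of limit points of empirical distributions of play over all such histories. \citet{pa-learning} prove that $\mathcal L\subset D$.

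\begin{corollary}
In cases (a) and (b) of theorem~\ref{thm:law}, $\mathcal L$ contains an open set whose volume tends to one in probability. In case (c), it is contained in a set whose volume tends to zero in probability.
\end{corollary}

\begin{proof}
It remains to show that $\co C^\circ\subset\mathcal L$. We follow the converse argument of \citet{fv}. Let $\mu=\sum_k\lambda_k\mu^k$ with $\mu^k\in C^\circ$. Independently in each round, draw $k$ with probability $\lambda_k$, and then draw $s$ from $\mu^k$. Give player $i$ the assessment $(\mu^k)^{s_i}_{-i}$. Her unique best reaction is $s_i$. There are finitely many assessments, and each is the conditional law of $s_{-i}$ given that it is used. By the strong law of large numbers, almost surely all players are calibrated and the empirical distribution converges to $\mu$.
\end{proof}

\begin{remark}
If all outcomes are losses, weighted by $w^-$, then the CPT value has the quantile form in \eqref{eq:V} with $w(y)=1-w^-(1-y)$. After a translation of the values, all our results apply to this $w$.
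\end{remark}

\section{Conclusions and future work}

Property (P) suggests that the geometry of correlated equilibria is robust to probability weighting. That robustness does not survive public randomization. In large uniform games with outcomes in one frame, nonlinear weighting makes the convex hull of the equilibria, and the set of possible limits of calibrated learning, almost the whole simplex. The only exception is two players with a concave $w$.

The result on learning concerns what calibration permits. A particular learning rule may select a much smaller set, and it would be useful to know which natural rules do. We have not decided whether two equilibria suffice in theorem~\ref{thm:law}(b). A classification for games that mix gains and losses, or whose reference points depend on the distribution of play, also remains open.

\end{document}
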